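# Prediction Uncertainty Is Enough: Cotype and the Label Complexity of Vector-Valued Regression

Claude

*Autonomous unpublished manuscript*

We characterize the number of labels that an active learner needs to fit a linear predictor with $p$ features and $d$ outputs, under any convex even loss of the residual and with no assumption on the labels. The answer is a cotype function of the loss, which measures how well residual vectors cancel under random signs. Our upper and lower bounds agree up to logarithmic factors in this function and in its argument. The upper bound is attained by one non-adaptive query rule that uses only prediction uncertainty and never evaluates the loss. The lower bound applies to every adaptive learner that knows the loss. For contextual stochastic linear optimization (CSLO), the result expresses label complexity through the geometry of the feasible region. For packing problems it is, up to logarithms, $p$ times the fractional chromatic number of the constraints.

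## 1 INTRODUCTION

In many decision problems a label is a whole vector, such as the travel times in a network or the effects of several drugs on a patient. A linear model with $p$ features and $d$ outputs has $pd$ parameters. Under the squared loss the outputs can be fitted separately, and about $p$ well-chosen labels suffice. Losses that come from a downstream decision couple the outputs, so this reasoning does not apply to them.

Anonymous [2024] asks whether prediction uncertainty can measure the value of a label under a general loss. That paper proposes an importance-weighted algorithm and gives upper bounds for finite, well-specified classes under a pointwise error bound. It leaves open how many labels a given loss requires, and how much is lost when the query rule ignores the structure of the loss.

We answer both questions for linear predictors and convex even residual losses, in the pool-based model with arbitrary labels. Let $\psi$ be the loss of a residual, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Define $\Lambda_\psi(p)$ as the largest $n$ for which some $v_1,\dots,v_n\in\mathbb R^d$ satisfy

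$$\mathbb E\,\psi\Big(\frac1{\sqrt p}\sum_{j=1}^n\sigma_jv_j\Big)<\frac1n\sum_{j=1}^n\psi(v_j).\tag{1}$$

For a pool of size $T$ and a loss of polynomial growth, we prove that the number $N$ of labels needed to come within a factor of two of the best predictor satisfies

$$\tfrac1{400}\min\{T,\Lambda_\psi(p/L)\}\le N\le L\,\Lambda_\psi(pL),\tag{2}$$

where $L$ is polylogarithmic in $p,d,T$. Every other convex even loss requires $\Omega(T)$ labels once $p$ exceeds a constant multiple of $\log T$. Our contributions are as follows.

- We attain the upper bound in (2) with a query rule that depends only on the features and the label budget. The estimator averages importance-weighted fits over random halves of the sample, and it also achieves relative error $1+\epsilon$.
- We prove the lower bound in (2) for all adaptive learners, including those with nonlinear outputs.
- We evaluate $\Lambda_\psi$ for standard losses. It is of order $p$ for the nuclear norm and $\min\{p^{r/2},pd^{1-2/r}\}$ for the $\ell_r$ norm with $2<r<\infty$. It is $O(pd)$ for every loss of at most quadratic growth.
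- For CSLO, we give an upper bound for the SPO+ risk and a corresponding lower bound for the SPO risk on every feasible region. We evaluate them for strongly convex regions and for all packing problems.

### 1.1 Example of application: Treatment design with exclusions

Consider a version of the treatment problem of Anonymous [2024]. Each drug has a default low dose and two higher doses, and the label records the net cost of each higher dose relative to the default. Some pairs of higher doses cannot be combined.

If each dose conflicts with at most $\Delta$ doses of other drugs, Section 3 shows that following up $\tilde O(p(\Delta+1))$ patients suffices at fixed accuracy. The number of drugs enters only through logarithms. If instead at most one drug may be given at the highest dose, the worst-case requirement is about $p$ times the number of drugs. The same rule selects the patients in both cases, and only the budget changes.

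### 1.2 Related work

Importance-weighted active learning is due to Beygelzimer et al. [2009]. Liu et al. [2023] and Wan et al. [2026] design decision-focused query rules for CSLO.

For scalar labels, near-optimal bounds are known for the squared loss [Chen and Price, 2019], the absolute loss [Chen and Dereziński, 2021, Parulekar et al., 2021], and the losses $|v|^q$, which need about $p^{\max\{1,q/2\}}$ labels [Musco et al., 2022]. Musco et al. also give upper bounds for M-estimators, and Jambulapati et al. [2024] construct near-linear sparsifiers for a large family of scalar losses.

The closest results for vector labels are the following. Woodruff and Yasuda [2024] obtain sample sizes independent of $d$ for entrywise power losses and, by embedding, for powers of the Euclidean norm. Jambulapati et al. [2023] sparsify any sum of norms. Here that gives $\tilde O(pd)$ terms, with probabilities that depend on the norm. We know of no earlier characterization for general vector losses, or even for general norms.

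Several of our tools are borrowed:

- Row splitting comes from Lewis weight sampling [Cohen and Peng, 2015], and the layering resembles the reweighting of Cohen et al. [2015].
- Soloff et al. [2024a, 2024b] prove that bagging [Breiman, 1996] is stable.
- Stability as a substitute for uniform convergence is developed by Shalev-Shwartz et al. [2010].
- Inequality (1) is modeled on Banach space cotype [Maurey and Pisier, 1976], whose martingale counterpart governs online learning [Srebro et al., 2011].
- Lemma 3 adapts Pisier's [1980] bound on the Rademacher projection.
- Nearly orthogonal features are a standard device for lower bounds, used for example by Musco et al. [2022].

## 2 ACTIVE LEARNING FOR VECTOR-VALUED REGRESSION

We first fix the model, then describe the algorithm and prove both bounds.

### 2.1 Preliminaries

The learner sees features $x_1,\dots,x_T\in\mathbb R^p$, where $T\ge2$. The labels $c_1,\dots,c_T\in\mathbb R^d$ are fixed, arbitrary, and hidden until requested. Predictors belong to a closed convex set $\mathcal H\subseteq\mathbb R^{d\times p}$. The risk under a loss $\ell\ge0$ is $R_\ell(\Theta)=\sum_i\ell(\Theta x_i,c_i)$. We assume that the minimizations in our algorithm have solutions, and we break ties by a fixed rule.

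A *residual loss* is a convex even function $\psi:\mathbb R^d\to\mathbb R_+$ that vanishes at $0$ and is not identically zero. We write

$$R_\psi(\Theta)=\sum_i\psi(\Theta x_i-c_i),\qquad R_\psi^*=\inf_{\Theta\in\mathbb R^{d\times p}}R_\psi(\Theta).$$

We say that $\psi$ has *growth exponent* $q\ge1$ if $\psi(\lambda v)\le\lambda^q\psi(v)$ for all $\lambda\ge1$ and all $v$. Two facts are used throughout.

- **(F1)** If $\sum_j|a_j|\le1$, then $\psi(\sum_ja_jv_j)\le\sum_j|a_j|\psi(v_j)$.
- **(F2)** $\mathbb E\psi(\sum_ja_j\sigma_jv_j)$ is convex and even in each $a_j$, and hence nondecreasing in $|a_j|$.

We also use Khintchine's inequalities. If $g=\sum_ja_j\sigma_j$ has variance one, then $\mathbb E|g|\ge1/\sqrt2$ and $\mathbb E|g|^r\le r^{r/2}$ for $r\ge1$.

**Definition 1 (Cotype function).** For real $p>0$, a family $v_1,\dots,v_n$ is *$p$-cancelling* if it satisfies (1). Repeated and zero vectors are allowed. The *cotype function* $\Lambda_\psi(p)$ is the supremum of the sizes of such families, and is zero if there are none.

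The function $\Lambda_\psi$ is nondecreasing, and it does not change when $\psi$ is multiplied by a positive constant. By (F2), deleting a vector of smallest loss preserves (1). Thus $p$-cancelling families exist in every finite size $1\le n\le\Lambda_\psi(p)$.

Our upper bound allows a training loss $\ell$ that is only controlled by $\psi$.

**Assumption 1.** The residual loss $\psi$ has growth exponent $q$, and each $\ell(\cdot,c)$ is convex. For given $\epsilon\in(0,1/2]$ and $\gamma\ge0$,

$$\ell(z+v,c)\le(1+\gamma)\,\ell(z,c)+\epsilon\,\psi(v/\epsilon)\qquad\text{for all }z,v,c.$$

If $\psi$ is a seminorm and $\ell(\cdot,c)$ is 1-Lipschitz with respect to it, the inequality holds with $\gamma=0$. If $\ell(z,c)=\psi(z-c)$ and $\epsilon\le1/(2q)$, it holds with $\gamma=2q\epsilon$, because

$$\psi(r+v)\le(1-\epsilon)\,\psi\Big(\frac r{1-\epsilon}\Big)+\epsilon\,\psi(v/\epsilon)\le(1-\epsilon)^{1-q}\psi(r)+\epsilon\,\psi(v/\epsilon).$$

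We fix the following parameters, without optimizing constants or logarithms:

$$k=\lceil48q\log_2(2pdT/\epsilon)\rceil,\qquad P=2^{14}k^9p/\epsilon^2.\tag{3}$$

### 2.2 Bagged active learning based on prediction uncertainty

Given an index set $U$ and positive integers $(s_i)_{i\in U}$, let $M=\sum_{i\in U}x_ix_i^\top/s_i$. The *prediction uncertainty* of $i\in U$ is

$$u_i=\max\Big\{\|\Theta x_i\|_2:\ \Theta\in\mathbb R^{d\times p},\ \sum_{j\in U}\|\Theta x_j\|_2^2/s_j\le1\Big\}=\sqrt{x_i^\top M^+x_i},$$

where $M^+$ is the pseudoinverse. It is the largest disagreement at $x_i$ between two predictors whose weighted squared distance on $U$ is at most one.

Algorithm 1 samples the points of low uncertainty uniformly and passes the others to a smaller layer, where the sampling rate is higher. Each layer also has a sample of *anchors*, which keep the fits stable.

**Algorithm 1: Bagged Active Learning by Prediction Uncertainty (BAL-PU)**

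*Query stage.* The input is the features and a power of two $m\ge64p\ln(2p)$. Set $U_1=\{1,\dots,T\}$ and $Q=\emptyset$. For $l=1,2,\dots$, as long as $N_l:=|U_l|>m$:

1. Set $s_i=1$ for all $i\in U_l$. While some $i$ has $u_i^2>4ps_i^2/N_l$, double that $s_i$ and recompute $M$ and the uncertainties.
2. Let $G_l=\{i\in U_l:s_i=1\}$. Add each $i\in G_l$ to $Q$ independently with probability $m/N_l$.
3. Form the *split pool*, which contains $s_i$ copies of $(x_i/s_i,c_i/s_i)$ for each $i\in U_l$. Draw $m$ anchors $(\tilde x_{lj},\tilde c_{lj})$ from it, independently and uniformly. Redraw the whole batch until $\sum_j\tilde x_{lj}\tilde x_{lj}^\top\succeq\frac m{4N_l}M$. This test needs no labels.
4. Set $U_{l+1}=U_l\setminus G_l$.

Let $U_*$ be the set that remains. Request the labels of $Q$, of $U_*$, and of the accepted anchors.

*Fitting stage.* For $A\subseteq\bigcup_lG_l$, let $\Theta_A$ minimize $\Phi_A=\mathcal L_A+\mathcal K$ over $\mathcal H$, where

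$$\mathcal L_A(\Theta)=\sum_{i\in U_*}\ell(\Theta x_i,c_i)+\sum_l\frac{2N_l}m\sum_{i\in A\cap G_l}\ell(\Theta x_i,c_i),$$

$$\mathcal K(\Theta)=\frac\epsilon k\sum_l\frac{N_l}m\sum_{j=1}^m\psi(\Theta\tilde x_{lj}-\tilde c_{lj}).$$

Return $\bar\Theta=\mathbb E_A\Theta_A$, where $A$ is a uniformly random subset of $Q$.

The query stage does not involve $\ell$, $\psi$ or $\mathcal H$. Its labels can therefore be reused for any loss for which $m$ is large enough.

### 2.3 Label complexity analysis

**Theorem 1 (Upper bound).** *Suppose that Assumption 1 holds and $m>\max\{\Lambda_\psi(P),P\}$. Algorithm 1 requests at most $3m\log_2T$ labels in expectation. For every $\Theta^\circ\in\mathcal H$,*

$$\mathbb E\,R_\ell(\bar\Theta)\le(1+\gamma+\epsilon)\,W,\qquad W:=R_\ell(\Theta^\circ)+\epsilon R_\psi(\Theta^\circ).$$

**Theorem 2 (Lower bound).** *Let $\psi$ be any residual loss and let $\alpha\ge1$. Suppose that $\max\{\ell(z,v),\ell(z,-v)\}\ge\psi(v)$ for all $z,v$. Consider an adaptive randomized learner whose predictions $\hat c_1,\dots,\hat c_T$ satisfy $\sum_i\ell(\hat c_i,c_i)\le\alpha R_\psi^*$ with probability at least $2/3$ on every instance. On some instance, its expected number of labels is at least*

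$$\frac1{400}\min\Big\{T,\ \Lambda_\psi\Big(\frac p{(400\alpha)^2\ln T}\Big)\Big\}.$$

By (F1), the hypothesis of Theorem 2 holds for $\ell(z,c)=\psi(z-c)$.

**Corollary 1 (Characterization).** *Let $N$ be the least worst-case expected number of labels with which a learner can guarantee $R_\psi(\hat\Theta)\le2R_\psi^*$ with probability $2/3$. There is an absolute constant $C$ such that:*

- *(a) If $\psi$ has growth exponent $q$, then (2) holds with $L=(q\ln(2pdT))^C$, and Algorithm 1 attains the upper bound.*
- *(b) If $\psi$ has no finite growth exponent, then $N\ge T/400$ whenever $p\ge C\ln T$.*

**Example 1 (The role of the output geometry).** For $\psi(v)=\|v\|_2^2$, inequality (1) says that $n<p$, whatever $d$ is. For $\psi(v)=\|v\|_\infty^2$, the coordinate vectors are $p$-cancelling for every $p>1$, so $\Lambda_\psi(p)\ge d$. Both losses are quadratic along every line through the origin. Growth conditions alone therefore cannot determine the label complexity of vector-valued regression. □

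The exact average in Algorithm 1 can be replaced by a sample average. For fixed $q$, polynomially many convex programs suffice.

**Proposition 1 (Finitely many fits).** *In the setting of Theorem 1, let $\tilde\Theta$ be the mean of $\Theta_A$ over $4^k$ independent uniform subsets $A\subseteq Q$. Then $\mathbb ER_\ell(\tilde\Theta)\le(1+\gamma)\mathbb ER_\ell(\bar\Theta)+\epsilon W$.*

Corollary 1 and Proposition 1 are proved in Appendix A.

#### 2.3.1 Proof of Theorem 1

We compare the averaged prediction at a point when that point is included in the fit with the prediction when it is left out. The difference is a combination of degree-one Fourier coefficients of the anchor residuals. If many of these coefficients were large, they would form a cancelling family that is too long to exist.

If $T\le m$, the algorithm minimizes $R_\ell$ exactly, so assume $m<T$. The choice (3) ensures that $k\ge\max\{48,q,2\log_2T+2\}$ and $m>64p\ln(2p)$.

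**Lemma 1 (One layer).** *Fix a layer of size $N=N_l$ and drop the index $l$ from its anchors.*

- *(a) Step 1 ends with every $s_i\le N$. Moreover $|U_{l+1}|<N/2$, and the split pool has between $N$ and $2N$ elements.*
- *(b) Each batch of anchors is accepted with probability at least $1/2$.*
- *(c) Let $h^2=16p/m$. Every feature vector in the split pool is a combination of the $\tilde x_j$ whose coefficients have Euclidean norm at most $h$. For $i\in G_l$, the coefficients $H_{ij}$ can be chosen so that*

$$x_i=\sum_jH_{ij}\tilde x_j,\qquad\sum_jH_{ij}^2\le h^2,\qquad\sum_{i\in G_l}H_{ij}^2\le\frac{4N}m\,h^2.$$

*Proof.* (a) At all times $u_i^2/s_i\le1$ and $\sum_iu_i^2/s_i=\operatorname{rank}M\le p$. Hence $s_i$ is doubled only when $s_i<N/(4p)$, and the loop ends with $s_i\le N$.

The matrix $M$ decreases while its range stays fixed, so the $u_i$ never decrease. If $s_i$ was ever doubled, its last doubling shows that the final values satisfy $u_i^2>4p(s_i/2)^2/N$. Equivalently, $s_i<(N/p)\,u_i^2/s_i$. Therefore $\sum_{i:s_i\ge2}s_i<N$, which gives both size bounds.

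(b) When the loop ends, every feature $\tilde x$ of the split pool satisfies $\tilde x^\top M^+\tilde x\le4p/N$. The outer products of these features sum to $M$.

We use the matrix Chernoff bound [Tropp, 2012]. Suppose that independent positive semidefinite matrices of order at most $p$ have norms at most $\rho$, and that their sum has mean $\mu I$. Then the sum dominates $(\mu/2)I$ with probability at least $1-pe^{-\mu/(8\rho)}$.

After whitening on the range of $M$, we have $\rho=4p/N$ and $\mu\ge m/(2N)$. A batch is thus rejected with probability at most $pe^{-m/(64p)}\le1/2$.

(c) Let $\hat M=\sum_j\tilde x_j\tilde x_j^\top$. It has the same range as $M$, and $M\preceq(4N/m)\hat M$. For $\tilde x$ in the split pool, use the coefficients $\tilde x^\top\hat M^+\tilde x_j$. Their squares sum to

$$\tilde x^\top\hat M^+\tilde x\le\frac{4N}m\cdot\frac{4p}N=h^2.$$

Finally, $\sum_{i\in G_l}x_ix_i^\top\preceq M$ implies $\sum_{i\in G_l}H_{ij}^2\le(4N/m)\,\tilde x_j^\top\hat M^+\tilde x_j\le(4N/m)h^2$. □

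In particular, there are at most $\log_2T$ layers, and $\sum_lN_l\le2T$. The next lemma transfers the condition $m>\Lambda_\psi(P)$ to shorter families.

**Lemma 2 (Shorter families).** *If $n$ divides $m$, then for all $y_1,\dots,y_n\in\mathbb R^d$,*

$$\frac1n\sum_{i=1}^n\psi\Big(\sqrt{\frac{Pn}{4km}}\;y_i\Big)\le2\,\mathbb E\psi\Big(\sum_{i=1}^n\sigma_iy_i\Big).$$

*Proof.* Repeat each vector on the left $m/n$ times. The resulting family has size $m$, so it is not $P$-cancelling. The left side is therefore at most $\mathbb E\psi\big(\sum_ig_iy_i/(2\sqrt k)\big)$, where the $g_i$ are independent sums of $m/n$ signs, normalized to have variance one.

Condition on the magnitudes $|g_i|$, and let $X=\max_i|g_i|/(2\sqrt k)$. By (F2) and the growth bound, the conditional expectation is at most $\max\{1,X\}^q\,\mathbb E\psi(\sum_i\sigma_iy_i)$. Since $k\ge q$, Khintchine's inequality gives

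$$\mathbb E\max\{1,X\}^q\le1+\mathbb EX^k\le1+n2^{-k}\le2.\qquad\square$$

**Lemma 3 (The linear part).** *Let $n\le T$, and let $f:\{-1,1\}^n\to\mathbb R^d$ satisfy $\psi(f)\le t$ everywhere. Put $y_i=\mathbb E[\sigma_if(\sigma)]$ and $\zeta=(2T)^{q-1}\sqrt d\,2^{-k}$. Then*

$$\mathbb E\psi\Big(\frac1{4k}\sum_i\sigma_iy_i\Big)\le\mathbb E\psi(f)+\zeta t.$$

*Proof.* Write $f=\sum_{r\ge0}f_r$, where $f_r$ is the part of Fourier degree $r$. Thus $f_1=\sum_i\sigma_iy_i$. For $|a|\le1/2$,

$$\mathsf T_af(\sigma):=\sum_ra^rf_r(\sigma)=\mathbb E_\xi f(\sigma_1\xi_1,\dots,\sigma_n\xi_n),$$

where the $\xi_i$ are independent signs of mean $a$. By Jensen's inequality, $\mathbb E\psi(\mathsf T_af)\le\mathbb E\psi(f)$.

Bernstein's inequality states that every polynomial $\pi$ of degree at most $k$ satisfies $|\pi'(0)|\le2k\max_{|a|\le1/2}|\pi(a)|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most one, such that $\int\pi\,d\nu=\pi'(0)/(2k)$ for these polynomials. Hence

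$$F:=\int\mathsf T_af\,d\nu(a)=\frac{f_1}{2k}+\rho,\qquad\rho=\sum_{r>k}\nu_rf_r,\qquad|\nu_r|\le2^{-k}.$$

The integral form of (F1) gives $\mathbb E\psi(F)\le\mathbb E\psi(f)$.

To bound $\rho$, equip the span of the values of $f$ with the norm $\|\cdot\|$ whose unit ball is the convex hull of the vectors $\pm f(\sigma)$. Then $\psi(v)\le t\max\{\|v\|,\|v\|^q\}$ on this span. John's theorem gives a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$. By Parseval's identity,

$$\mathbb E\|\rho\|\le2^{-k}\big(\mathbb E|f|^2\big)^{1/2}\le2^{-k}\sqrt d.$$

Also $\|\rho\|\le\|F\|+\|f_1\|/(2k)\le1+n\le2T$ everywhere. It follows that $\mathbb E\psi(\rho)\le\zeta t$. Apply (F1) to $f_1/(4k)=(F-\rho)/2$ to finish. □

We now sort the coefficients $H_{ij}$ of a layer into classes indexed by $n\in\{1,2,4,\dots,m\}$. For $n<m$, class $n$ contains the pairs $(i,j)$ with $h^2/(2n)<H_{ij}^2\le h^2/n$. Class $m$ contains those with $H_{ij}^2\le h^2/m$. There are at most $k$ classes. By Lemma 1(c), each $i$ belongs to at most $2n$ pairs of class $n$, and each $j$ belongs to at most $8nN_l/m$ such pairs.

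Let $g$ be the least positive integer such that, for every layer $l$, anchor $j$ and class $n$, at most $gn$ indices $i\in Q\cap G_l$ have $(i,j)$ in class $n$. Always $g\le T$. Given the anchors, each of these counts is binomial with mean at most $8n$. It exceeds $kn$ with probability at most $(8e/k)^{kn}\le2^{-k}$. There are at most $2T^2$ counts, so

$$\mathbb P(g>k)\le2T^2\,2^{-k}.\tag{4}$$

Encode $A\subseteq Q$ by signs, with $\sigma_i=1$ exactly when $i\in A$. For $i\in Q$, define the *influence* $v_i=\mathbb E_A[\sigma_i\Theta_A]\,x_i$.

**Lemma 4 (Stability).** *Fix $Q$ and all anchors, and consider one layer $l$. Let $f_j(\sigma)=\Theta_A\tilde x_j-\tilde c_j$, and suppose that $\psi(f_j)\le t$ for all $j$ and $\sigma$. Then*

$$\sum_{i\in Q\cap G_l}\psi(2v_i/\epsilon)\le\frac g{k^2}\sum_{j=1}^m\big(\mathbb E_A\psi(f_j)+\zeta t\big).$$

*Proof.* Put $y_{ij}=\mathbb E_A[\sigma_if_j]$. The constants $\tilde c_j$ do not contribute to these coefficients, so $v_i=\sum_jH_{ij}y_{ij}$ for $i\in Q\cap G_l$.

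Give each pair of class $n$ the weight $1/(2nk)$. For fixed $i$ these weights sum to at most one. Since $|H_{ij}|\le h/\sqrt n$ in class $n$, (F1) yields

$$\psi(2v_i/\epsilon)\le\sum_n\frac1{2nk}\sum_{j:\,(i,j)\text{ in class }n}\psi(b_ny_{ij}),\qquad b_n=\frac{4kh\sqrt n}\epsilon.\tag{5}$$

The value of $P$ in (3) is chosen so that $b_n=\sqrt{Pn/(4km)}\,/\,(4k^3)$.

Fix $j$ and $n$. Divide the indices $i\in Q\cap G_l$ with $(i,j)$ in class $n$ into at most $g$ groups of size at most $n$. For a group $I$, apply Lemma 2 to the vectors $y_{ij}/(4k^3)$, padded with zeros. Then use (F2), (F1) and Lemma 3:

$$\frac1n\sum_{i\in I}\psi(b_ny_{ij})\le2\,\mathbb E\psi\Big(\frac1{4k^3}\sum_{i\in Q}\sigma_iy_{ij}\Big)\le\frac2{k^2}\big(\mathbb E_A\psi(f_j)+\zeta t\big).$$

Sum (5) over $i$. For each $j$ there are at most $k$ classes and at most $g$ groups per class, which gives the claim. □

*Proof of Theorem 1.* Each layer requests at most $2m$ labels in expectation, and $|U_*|\le m$. This proves the label bound. We bound the risk in three steps.

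**Step 1: The comparator.** A point of $G_l$ belongs to $A$ with probability $m/(2N_l)$, so $\mathbb E\mathcal L_A(\Theta^\circ)=R_\ell(\Theta^\circ)$.

By (F1), $s\,\psi(r/s)\le\psi(r)$ for $s\ge1$. Thus the total $\psi$-loss of $\Theta^\circ$ on any split pool is at most $R_\psi(\Theta^\circ)$. By Lemma 1, an accepted anchor equals any given element of the split pool with probability at most $2/N_l$. Each layer therefore contributes at most $2\epsilon R_\psi(\Theta^\circ)/k$ to $\mathbb E\mathcal K(\Theta^\circ)$. There are at most $k/2$ layers, so

$$\mathbb E\,\Phi_A(\Theta_A)\le\mathbb E\,\Phi_A(\Theta^\circ)\le W.\tag{6}$$

Since $\sum_lN_l\le2T$, we also have the deterministic bound $\Phi_A(\Theta_A)\le\Phi_A(\Theta^\circ)\le2TW$. Every anchor has weight at least $\epsilon/k$ in $\mathcal K$. Hence Lemma 4 applies with

$$t=2TkW/\epsilon.\tag{7}$$

**Step 2: Leaving one point out.** Fix the anchors and an index $i\in G_l$, which need not belong to $Q$. Let $A'$ be a uniform subset of $Q\setminus\{i\}$, and define

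$$\Theta_i^+=\mathbb E_{A'}\Theta_{A'\cup\{i\}},\qquad\Theta_i^-=\mathbb E_{A'}\Theta_{A'},\qquad v_i=\tfrac12(\Theta_i^+-\Theta_i^-)x_i.$$

For $i\in Q$, this agrees with the earlier definition of $v_i$. The prediction $\bar\Theta x_i$ equals $\Theta_i^+x_i-v_i$ if $i\in Q$, and $\Theta_i^+x_i-2v_i$ otherwise. In both cases Assumption 1 gives

$$\ell(\bar\Theta x_i,c_i)\le Y_i:=(1+\gamma)\,\ell(\Theta_i^+x_i,c_i)+\epsilon\,\psi(2v_i/\epsilon).$$

The variable $Y_i$ depends on $Q$ only through $Q\setminus\{i\}$. Hence $\mathbb EY_i=(N_l/m)\,\mathbb E[\mathbf 1_{i\in Q}Y_i]$. For $i\in Q$, convexity gives

$$\ell(\Theta_i^+x_i,c_i)\le2\,\mathbb E_A\big[\mathbf 1_{i\in A}\,\ell(\Theta_Ax_i,c_i)\big].$$

For $i\in U_*$, convexity gives $\ell(\bar\Theta x_i,c_i)\le\mathbb E_A\ell(\Theta_Ax_i,c_i)$. Summing over the pool, we obtain

$$\mathbb ER_\ell(\bar\Theta)\le(1+\gamma)\,\mathbb E\mathcal L_A(\Theta_A)+\mathbb ED,\qquad D=\epsilon\sum_l\frac{N_l}m\sum_{i\in Q\cap G_l}\psi(2v_i/\epsilon).\tag{8}$$

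**Step 3: Bounding $D$ by the anchor term.** Lemma 4, (7) and $\sum_lN_l\le2T$ give

$$D\le\frac gk\Big(\mathbb E_A\mathcal K(\Theta_A)+4T^2\zeta W\Big).$$

By (3), both $4T^2\zeta$ and $6T^42^{-k}$ are at most $\epsilon/2$. On the event $g>k$, the bounds $g\le T$ and $\mathcal K(\Theta_A)\le2TW$ show that $D\le3T^2W$. With (4), this gives

$$\mathbb ED\le\mathbb E\mathcal K(\Theta_A)+\big(4T^2\zeta+6T^42^{-k}\big)W\le\mathbb E\mathcal K(\Theta_A)+\epsilon W.$$

Substituting into (8) and using (6) proves $\mathbb ER_\ell(\bar\Theta)\le(1+\gamma+\epsilon)W$. □

#### 2.3.2 Proof of Theorem 2

Let $p'=p/((400\alpha)^2\ln T)$ and $n=\min\{T,\Lambda_\psi(p')\}$. We may assume $n\ge1$. Choose a $p'$-cancelling family $v_1,\dots,v_n$, and put $V=\sum_j\psi(v_j)>0$.

**The instance.** Let $\mu=2\sqrt{(\ln T)/p}=1/(200\alpha\sqrt{p'})$. Two independent uniform vectors of $\{\pm p^{-1/2}\}^p$ have inner product larger than $\mu$ in absolute value with probability at most $2/T^2$. Hence there are unit vectors $x_1,\dots,x_n$ with $|x_i^\top x_j|\le\mu$ for all $i\ne j$.

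Set $c_i=\sigma_iv_{\pi(i)}$, where $\pi$ is a uniform permutation independent of the signs. Complete the pool with zero features and zero labels.

**A linear predictor fits well.** The predictor $\Theta=\sum_jc_jx_j^\top$ has residual $\sum_{j\ne i}(x_j^\top x_i)\sigma_jv_{\pi(j)}$ at $x_i$. By (F2), (F1) and (1),

$$\mathbb ER_\psi^*\le n\,\mathbb E\psi\Big(\mu\sum_j\sigma_jv_j\Big)<\frac V{200\alpha}.$$

Thus $\alpha R_\psi^*<V/10$ with probability at least $0.95$.

**The learner does not.** Suppose that the learner requests at most $n/400$ labels in expectation on every instance. With each request for $i\le n$, reveal both $\pi(i)$ and $\sigma_i$. If we reveal the remaining points after the learner stops, the values of $\pi$ appear in uniformly random order.

The learner makes more than $n/20$ requests with probability at most $1/20$. It therefore sees any fixed $j$ with probability at most $1/10$.

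Suppose that $j=\pi(i)$ is not seen. Flipping $\sigma_i$ then changes neither the requests nor the output. By the hypothesis on $\ell$, we have $\ell(\hat c_i,c_i)\ge\psi(v_j)$ with conditional probability at least $1/2$.

Let $X$ be the sum of $\psi(v_{\pi(i)})$ over the $i\le n$ with $\ell(\hat c_i,c_i)\ge\psi(v_{\pi(i)})$. Then $0\le X\le V$ and $\mathbb EX\ge0.45V$, so $\mathbb P(X\ge V/10)\ge7/18$. The learner's loss is at least $X$. It thus exceeds $\alpha R_\psi^*$ with probability at least $7/18-1/20>1/3$, which is a contradiction. □

## 3 LABEL COMPLEXITY OF CONTEXTUAL STOCHASTIC LINEAR OPTIMIZATION

We now apply both theorems to decision losses and evaluate the result for two families of feasible regions.

### 3.1 Preliminaries

Let $S\subset\mathbb R^d$ be compact and convex, with more than one point, and let $w^*(c)\in\arg\min_{w\in S}c^\top w$. The losses of Elmachtoub and Grigas [2022] are

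$$\ell_{\rm SPO}(\hat c,c)=c^\top\big(w^*(\hat c)-w^*(c)\big),\qquad\ell_{\rm SPO+}(\hat c,c)=\max_{w\in S}\,(c-2\hat c)^\top\big(w-w^*(c)\big).$$

The second is convex in $\hat c$ and bounds the first from above.

Define the *width seminorm* $\omega(v)=\max_{w,w'\in S}v^\top(w-w')$, and write $\Lambda_S=\Lambda_\omega$. The SPO+ loss vanishes at $\hat c=c$ and is 2-Lipschitz in $\hat c$ with respect to $\omega$. Therefore

$$\ell_{\rm SPO}(\hat c,c)\le\ell_{\rm SPO+}(\hat c,c)\le2\,\omega(\hat c-c).\tag{9}$$

### 3.2 Label complexity for general feasible regions

**Theorem 3.** *The following hold for every such $S$.*

- *(a) Define $P$ by (3) with $q=1$, and let $m>\max\{\Lambda_S(P),P\}$. Run Algorithm 1 with $\ell=\ell_{\rm SPO+}$ and $\psi=2\omega$. For every $\Theta^\circ\in\mathcal H$,*
$$\mathbb ER_{\rm SPO}(\bar\Theta)\le\mathbb ER_{\rm SPO+}(\bar\Theta)\le R_{\rm SPO+}(\Theta^\circ)+5\epsilon R_\omega(\Theta^\circ).$$
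- *(b) Let $\alpha\ge1$. Any learner whose SPO risk is at most $\alpha R_\omega^*$ with probability $2/3$ on every instance needs at least $\frac1{400}\min\{T,\Lambda_S(p/((800\alpha)^2\ln T))\}$ labels in expectation on some instance.*

*Proof.* For (a), Assumption 1 holds with $\gamma=0$. Theorem 1 gives the bound $(1+\epsilon)\big(R_{\rm SPO+}(\Theta^\circ)+2\epsilon R_\omega(\Theta^\circ)\big)$. Now use (9) and $\epsilon\le1/2$.

For (b), observe that $\ell_{\rm SPO}(z,v)+\ell_{\rm SPO}(z,-v)=\omega(v)$ for all $z$ and $v$. Apply Theorem 2 with $\psi=\omega/2$ and factor $2\alpha$. □

When $\mathcal H=\mathbb R^{d\times p}$, part (a), (9) and Markov's inequality give the guarantee in (b) with $\alpha=14$. At fixed $\epsilon$, the label complexity of both guarantees is therefore described by $\Lambda_S$ in the sense of (2).

### 3.3 Refined bounds for strongly convex feasible regions

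As in Anonymous [2024], let $S=\{w:f(w)\le r\}$, where $f$ is $\mu_S$-strongly convex and $L_S$-smooth and $r>\min f$. Then $S$ lies between two concentric balls whose radii have ratio $\sqrt{L_S/\mu_S}$. Its width seminorm is within that factor of a multiple of the Euclidean norm.

Proposition 3(a) below gives $\Lambda_S(p)=O(pL_S/\mu_S)$. Theorem 3(a) thus needs $\tilde O\big(pL_S/(\mu_S\epsilon^2)\big)$ labels.

### 3.4 Refined bounds for packing problems

Let $\mathcal I$ be a family of subsets of $\{1,\dots,d\}$ that contains all singletons and is closed under taking subsets. Let $S$ be the convex hull of their indicator vectors. The *fractional chromatic number* of $\mathcal I$ is

$$\chi=\min\Big\{\sum_{I\in\mathcal I}\lambda_I:\ \lambda\ge0,\ \sum_{I\ni e}\lambda_I\ge1\text{ for every }e\Big\}.$$

**Theorem 4 (Packing problems).** *For all $p>0$, we have $\Lambda_S(p)\le8p\chi$. If $p\ge4\ln^2(2d)$, then*

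$$\Lambda_S(p)\ge\Big\lfloor\frac{p\chi}{32\ln(2d)}\Big\rfloor.$$

Theorem 3(a) therefore needs $\tilde O(p\chi/\epsilon^2)$ labels. Conversely, $\tilde\Omega(p\chi)$ labels are necessary when $T\ge p\chi$ and $p$ exceeds a polylogarithmic threshold. Some values of $\chi$ follow.

- For choosing at most $s\le d$ of the $d$ items, $\chi=d/s$.
- For matchings in a simple graph of maximum degree $\Delta$, we have $\Delta\le\chi\le\Delta+1$.
- In the first case of Section 1.1, greedy coloring gives $\chi\le\Delta+2$. In the second, $\chi$ is at least the number of drugs.

*Proof.* Let $\|v\|=\max_{I\in\mathcal I}\sum_{e\in I}|v_e|$. In terms of positive and negative parts, $\omega(v)=\|v^+\|+\|v^-\|$. Hence $\|v\|\le\omega(v)\le2\|v\|$.

*Upper bound.* Given $v_1,\dots,v_n$, let $I_j$ attain $\|v_j\|$. Put $n_e=|\{j:e\in I_j\}|$ and $z_e=(\sum_jv_{je}^2)^{1/2}$. Then $\sum_en_ez_e\le n\|z\|$, and an optimal fractional cover shows that $\sum_ez_e\le\chi\|z\|$. Two applications of Cauchy–Schwarz give

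$$\sum_j\|v_j\|\le\sum_e\sqrt{n_e}\,z_e\le\sqrt{n\chi}\,\|z\|.$$

Khintchine's inequality in each coordinate and Jensen's inequality give $\|z\|\le\sqrt2\,\mathbb E\|\sum_j\sigma_jv_j\|$. Therefore

$$\frac1n\sum_j\omega(v_j)\le\sqrt{8\chi/n}\ \mathbb E\,\omega\Big(\sum_j\sigma_jv_j\Big),$$

and (1) forces $n<8p\chi$.

*Lower bound.* Let $\lambda$ be an optimal cover and let $a\ge0$ be an optimal dual solution, so that $\|a\|\le1$. By complementary slackness, $\sum_{e\in I}a_e=1$ whenever $\lambda_I>0$, and $\sum_{I\ni e}\lambda_I=1$ whenever $a_e>0$.

Let $n=\lfloor p\chi/(32\ln(2d))\rfloor$, which we may assume is positive. Draw $I_1,\dots,I_n$ independently with probabilities $\lambda_I/\chi$, and set $v_{je}=a_e\mathbf 1_{e\in I_j}$. Then $\omega(v_j)=1$ for every $j$.

Coordinate $e$ of $\sum_j\sigma_jv_j$ equals $a_eZ_e$, where $Z_e=\sum_j\sigma_j\mathbf 1_{e\in I_j}$. If $a_e>0$, then $Z_e$ has variance $n/\chi$, and its terms are independent, centered and bounded by one. The maximal form of Bernstein's inequality [Boucheron et al., 2013, Chapter 2] gives

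$$\mathbb E\,\omega\Big(\sum_j\sigma_jv_j\Big)\le2\,\mathbb E\max_{e:\,a_e>0}|Z_e|\le2\sqrt{\frac{2n\ln(2d)}\chi}+\frac23\ln(2d)\le\frac56\sqrt p.$$

Some realization of the sets therefore yields a $p$-cancelling family of size $n$. □

## 4 EXAMPLES OF $\Lambda_\psi(p)$

We first give bounds that hold for every loss of polynomial growth. Both propositions in this section are proved in Appendix A.

**Proposition 2 (General losses).** *If $\psi$ has growth exponent $q$ and $p\ge1$, then*

$$\lfloor p/(9q)\rfloor\le\Lambda_\psi(p)\le4d\,(2p)^{\max\{1,q/2\}}.$$

*If $\psi$ has no finite growth exponent, then $\Lambda_\psi(4)=\infty$.*

A seminorm has *cotype $r\ge2$ with constant $C_r$* if $(\sum_j\|v_j\|^r)^{1/r}\le C_r\,\mathbb E\|\sum_j\sigma_jv_j\|$ for every finite family. For $1\le r<\infty$, the $\ell_r$ and Schatten-$r$ norms have cotype $\max\{r,2\}$, with constants that do not depend on the dimension [Maurey and Pisier, 1976, Tomczak-Jaegermann, 1974].

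**Proposition 3 (Powers of norms).** *Let $\psi=\|\cdot\|^q$ with $q\ge1$.*

- *(a) If $\|\cdot\|$ has cotype $r\ge q$ with constant $C_r$, then $\Lambda_\psi(p)\le(C_r^2p)^{r/2}$.*
- *(b) For the $\ell_r$ norm with $q\le2<r<\infty$ and $p\ge2r$, the function $\Lambda_\psi(p)$ is of order $\min\{p^{r/2},pd^{1-2/r}\}$, with constants that depend only on $r$.*

For sufficiently large $p$, these results give the following orders.

| Loss of the residual | Order of $\Lambda_\psi(p)$ |
|---|---|
| $\ell_r$ or Schatten-$r$ norm, $1\le r\le2$, or its square | $p$ |
| $\ell_r$ norm, $2<r<\infty$, or its square | $\min\{p^{r/2},\,pd^{1-2/r}\}$ |
| $\ell_\infty$ norm | $pd$, up to a factor $\log(2d)$ |
| $\sum_e\lvert v_e\rvert^q$, $q>2$ | $p^{q/2}$ |

The third row follows from Theorem 4 when $\mathcal I$ consists of the sets of size at most one. In the last row, the lower bound comes from a single nonzero vector padded with zeros. That row recovers the known rate for power losses.

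## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For linear predictors and convex even residual losses, the cotype function determines the worst-case label complexity in the sense of (2). Prediction uncertainty suffices to choose the labels, and the loss is needed only to set the budget and to fit the model.

Three questions remain open. Our bounds match at fixed accuracy, and we have not determined the optimal dependence on $\epsilon$ for each loss. Apart from $\Lambda_\psi$, the dependence on $d$ in Theorem 1 comes only from Lemma 3, and we do not know whether it can be removed. Finally, the averaging step uses convexity, so nonconvex losses will need a different estimator.

## A COMPLEMENTARY PROOFS

*Proof of Corollary 1.* The lower bound in (a) is Theorem 2 with $\alpha=2$. Part (b) follows from Theorem 2 and Proposition 2.

For the upper bound, take $\mathcal H=\mathbb R^{d\times p}$, $\ell(z,c)=\psi(z-c)$, $\epsilon\le1/(2q)$ and $\gamma=2q\epsilon$. Theorem 1 gives

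$$\mathbb ER_\psi(\bar\Theta)\le(1+3q\epsilon)(1+\epsilon)R_\psi^*\le(1+6q\epsilon)R_\psi^*.$$

Set $\epsilon=1/(18q)$ and apply Markov's inequality to $R_\psi(\bar\Theta)-R_\psi^*\ge0$. By Proposition 2, $P\le18q\Lambda_\psi(P)$, so we can choose $m\le36q\Lambda_\psi(P)$. Both $P/p$ and $108q\log_2T$ are at most $L$ when $C$ is large enough. □

*Proof of Proposition 1.* Assume $m<T$, since otherwise $\tilde\Theta=\bar\Theta$. Fix $Q$, the anchors, and a point $i$.

By Lemma 1(a) and (c) for the first layer, $x_i$ is a combination of anchors whose coefficients have absolute sum at most $Th\sqrt m\le T^2$. With $t$ as in (7), (F1) gives $\psi\big((\Theta_A-\Theta_{A'})x_i/(2T^2)\big)\le t$ for all $A,A'\subseteq Q$. Hence the centered vector $\xi=(\Theta_A-\bar\Theta)x_i/\epsilon$ always satisfies $\psi(\xi)\le t':=(2T^2/\epsilon)^qt$.

Consider the norm whose unit ball is the convex hull of the values of $\pm\xi$. The mean $\bar\xi$ of $4^k$ independent copies lies in this ball. By John's theorem, its expected norm is at most $\sqrt d\,2^{-k}$. Thus $\mathbb E\psi(\bar\xi)\le t'\sqrt d\,2^{-k}$.

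Apply Assumption 1 to $\tilde\Theta x_i=\bar\Theta x_i+\epsilon\bar\xi$ and sum over $i$. The additive term is at most

$$\epsilon Tt'\sqrt d\,2^{-k}=2T^2k\,(2T^2/\epsilon)^q\sqrt d\,2^{-k}\,W\le\epsilon W.\qquad\square$$

*Proof of Proposition 2.* For the lower bound, take $1\le n\le p/(9q)$ copies of a vector $v$ with $\psi(v)>0$. Let $X=|\sum_{j\le n}\sigma_j|/\sqrt p$. Khintchine's inequality gives $\mathbb EX\le1/3$ and $\mathbb EX^q\le1/3$. Hence $\mathbb E\psi(Xv)\le\mathbb E[X+X^q]\,\psi(v)<\psi(v)$, which is (1).

For the upper bound, take any $v_1,\dots,v_n$ and define

$$Z=\sum_j\sigma_jv_j,\qquad t=\mathbb E\psi(Z/\sqrt p),\qquad\Gamma=\sum_jv_jv_j^\top,\qquad\tau_j=v_j^\top\Gamma^+v_j.$$

Then $\tau_j\le1$ and $\sum_j\tau_j\le d$. For every $u\in\mathbb R^d$,

$$u^\top v_j\le\sqrt{\tau_j\,u^\top\Gamma u}\le\sqrt{2\tau_j}\ \mathbb E|u^\top Z|.$$

The map $u\mapsto\mathbb E|u^\top Z|$ is the support function of the compact convex set $\{\mathbb E[\phi(\sigma)Z]:|\phi|\le1\}$. Therefore $v_j=\sqrt{2\tau_j}\,\mathbb E[\phi_jZ]$ for some $|\phi_j|\le1$.

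Put $a_j=\sqrt{2p\tau_j}$ and $\bar q=\max\{q,2\}$. By (F1) and the growth bound, $\psi(v_j)\le t(a_j+a_j^{\bar q})$. Thus

$$\frac1n\sum_j\psi(v_j)\le t\Big(\sqrt{\frac{2pd}n}+\frac{d(2p)^{\bar q/2}}n\Big).$$

The right side is at most $t$ when $n\ge4d(2p)^{\bar q/2}$, so (1) fails for such $n$.

For the last claim, suppose that $\psi(2v)\le K\psi(v)$ for all $v$, with $K\ge2$. The convex function $f(\lambda)=\psi(\lambda v)$ then satisfies $\lambda f'(\lambda)\le f(2\lambda)-f(\lambda)\le(K-1)f(\lambda)$ almost everywhere. So $K-1$ is a growth exponent.

If there is no finite exponent, it follows that for every $n$ some $v$ has $\psi(2v)>n\psi(v)$. The family $(2v,0,\dots,0)$ of size $n$ is then 4-cancelling. □

*Proof of Proposition 3.* (a) The power mean inequality, the cotype inequality and Jensen's inequality give

$$\frac1n\sum_j\|v_j\|^q\le\big(C_rn^{-1/r}\big)^q\ \mathbb E\Big\|\sum_j\sigma_jv_j\Big\|^q.$$

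Hence (1) implies $p^{-1/2}<C_rn^{-1/r}$.

(b) The $\ell_r$ norm has cotype $r$ with a dimension-free constant. Comparison with the Euclidean norm shows that it also has cotype 2 with constant $O(d^{1/2-1/r})$. Part (a) gives both upper bounds.

For the lower bound, let $s=\min\{d,\lfloor(p/2r)^{r/2}\rfloor\}$ and $u=\lfloor p/(2rs^{2/r})\rfloor\ge1$. Repeat each of $s$ coordinate vectors $u$ times. By Khintchine's inequality, their signed sum $Z$ satisfies

$$\mathbb E\|Z\|_r^q\le\big(s\,(ru)^{r/2}\big)^{q/r}\le(p/2)^{q/2}.$$

The family is therefore $p$-cancelling. Its size $su$ is of order $ps^{1-2/r}$, which is of order $\min\{p^{r/2},pd^{1-2/r}\}$. □
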